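# SHARP ŁOJASIEWICZ THRESHOLDS FOR COORDINATE RELAXATION BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer's averaging scheme prevents jamming by capping each step at the decrease that the full step promises. We ask when it makes the whole sequence converge, for essentially cyclic coordinate minimization of a continuous, separately convex cost on a box. In two variables it always does. In arbitrary dimension, for costs with Lipschitz gradient and Łojasiewicz exponent $\theta\in[1/2,1)$, convergence is guaranteed if and only if $\theta<2/3$.

We then consider every continuous monotone rule whose weight depends only on the promised decrease and the length of the full step, and vanishes with the former. The best threshold among these rules is $1/\sqrt2$, attained by capping the step at the power $1/\sqrt2$ of the promised decrease. For convex costs it is $3/4$, attained by the square root. The counterexample behind $1/\sqrt2$ uses a double sweep order.

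## I. INTRODUCTION

A relaxation algorithm attacks a problem $P$ through simpler problems, taken one at a time. The classical instance is the minimization of a cost $v$ over a set $T\subset E^n$ by searches along the coordinate directions $e_1,\dots,e_n$. Let $A_j(z)$ be the set of minimizers of $v$ on the part of the line $z+Ee_j$ that lies in $T$. Let $g_j(z)$ be the decrease obtained by moving from $z$ to $A_j(z)$, and let
$$D(P)=\{z\in T\mid g_1(z)=\dots=g_n(z)=0\}.$$
The direction searched at iteration $i$ is $e_{m(i)}$.

**Hypothesis 1:**

(i) $T$ is a product of compact intervals, with diameter $d_T>0$.

(ii) $v$ is continuous on $T$ and *separately convex*, that is, convex in each variable.

(iii) For some integer $r$, any $r$ consecutive terms of $\{m(i)\}$ include all of $1,\dots,n$.

Part (iii) is the condition of Fiorot and Huard [5]. Powell [12] showed that full steps may jam: they can approach a loop that misses $D(P)$. Meyer [10] prevents this by averaging the current point with the point proposed by the search. We allow the weight to be given by any *rule* of the following kind.

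**Hypothesis 2:** The map $M(\Delta,d)$ from $(0,\infty)^2$ into $(0,1]$ is continuous, nondecreasing in $\Delta$ and nonincreasing in $d$. For each $d$, it tends to $M(0,d):=0$ as $\Delta\to0$.

**Algorithm 1:** Let $z_1$ in $T$ be given.

Step 0: Set $i=1$.

Step 1: Choose $y_i$ in $A_{m(i)}(z_i)$, and let $\Delta_i=v(z_i)-v(y_i)$.

Step 2: Let $\mu_i=M(\Delta_i,\|y_i-z_i\|)$ if $\Delta_i>0$, and $\mu_i=0$ otherwise.

Step 3: Let $z_{i+1}=z_i+\mu_i(y_i-z_i)$, increase $i$ by one, and return to Step 1.

The *power rules* are
$$M_\gamma(\Delta,d)=\min\{1,\alpha\Delta^\gamma/d\},\qquad \alpha,\gamma>0,$$
and Meyer's scheme is $M_1$. He proves, for abstract point-to-set maps, that its cluster points are solutions, and that the sequence converges if $T$ is bounded and $D(P)$ is countable. Our question is what happens without countability, and whether another weight would do better.

Later work does not answer this. The results of Grippo and Sciandrone [6] and Tseng [13] concern cluster points. Lyu [9] caps the steps by a prescribed diminishing radius, and obtains a single stationary limit when the stationary points are isolated. Bolte and Pauwels [4] show that full steps can fail to converge on a smooth convex function of two variables. General convergence theorems for the whole sequence rest on an inequality of the following type [1], [2], [15]. We write $\omega(z)=\operatorname{dist}(0,\nabla v(z)+N_T(z))$, where $N_T$ is the normal cone.

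**Hypothesis 3:** A number $\theta$ in $[1/2,1)$ is given.

(i) $v$ has an $L$-Lipschitz gradient on an open convex set $U\supset T$.

(ii) Each $\bar z$ in $D(P)$ has a neighborhood in $T$ on which, for some $c>0$,
$$\omega(z)\ge c\,(v(z)-v(\bar z))^\theta\quad\text{whenever } v(z)>v(\bar z).$$

Part (ii) holds with some $\theta<1$ for analytic costs [3], and with $\theta=1/2$ for quadratic costs [8]. We call $v$ *convex* if it is convex on $U$. The coordinate methods of [2] and [15] converge for every $\theta<1$, but they modify the subproblems or require them to be strongly convex. Averaging leaves the subproblems untouched, and we shall determine exactly what this costs.

Call a rule *safe at* $\theta$ if, in every dimension, every sequence it generates under Hypotheses 1 and 3 converges. Call it *safe at $\theta$ for convex costs* if this is true when $v$ is also convex. Theorems 2 and 3 show that a power rule is safe exactly when $\theta$ is strictly below the entry in the table, and that no rule improves on the last row.

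| Rule | Separately convex costs | Convex costs |
|---|---|---|
| $M_\gamma$ | $\theta_s(\gamma)=\min\{\gamma,\frac{1+\gamma}{1+2\gamma}\}$ | $\theta_c(\gamma)=\min\{\frac{1+\gamma}2,\frac{1+\gamma}{1+2\gamma}\}$ |
| Meyer's rule $M_1$ | $2/3$ | $2/3$ |
| Best rule | $1/\sqrt2$, at $\gamma=1/\sqrt2$ | $3/4$, at $\gamma=1/2$ |

The counterexamples have three or four variables. With two variables, Theorem 1 shows that every power rule converges under Hypothesis 1 alone. Thus averaging removes the planar pathology of [4], without smoothness, joint convexity or a Łojasiewicz inequality.

## II. AVERAGING IN THE PLANE

Write $\ell_i=\|z_{i+1}-z_i\|$. The first lemma adapts Theorem 1 of [10] to a general rule.

**Lemma 1:** Under Hypotheses 1 and 2, $v$ is nonincreasing along the polygonal path $z_1,z_2,\dots$, and
$$v(z_i)-v(z_{i+1})\ge\mu_i\Delta_i. \tag{1}$$
Moreover $\ell_i\to0$, and $g_j(z_i)\to0$ for every $j$. In particular, every cluster point is in $D(P)$.

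**Proof:** On the segment from $z_i$ to $y_i$, the cost is convex and is smallest at $y_i$. This gives monotonicity and Eq. (1). Hence $\sum\Delta_iM(\Delta_i,d_T)<\infty$, and so $\Delta_i\to0$. For every $\eta>0$,
$$\ell_i\le\max\{\eta,\ d_TM(\Delta_i,\eta)\}, \tag{2}$$
so $\ell_i\to0$. Each $g_j$ is uniformly continuous on $T$, and it equals $\Delta_l$ at $z_l$ for some $l$ in $[i,i+r)$. Thus $g_j(z_i)\to0$. □

Let $v_*=\lim v(z_i)$ and $\delta_i=v(z_i)-v_*$, and let $\Omega$ be the compact set of cluster points. If some $\delta_i$ vanishes, Eq. (1) shows that the sequence is eventually constant. In Sections II and III we may therefore assume that $\delta_i>0$ for all $i$.

**Theorem 1:** Let $n=2$ and let Hypothesis 1 hold. Every sequence generated with a power rule converges to a point of $D(P)$.

**Proof:** Write $z_i=(x_i,u_i)$. Since $\ell_i\to0$, the projections of $\Omega$ on the two axes are intervals $I$ and $J$. Each vertical line through $I$ contains a point of $\Omega\subset D(P)$, so the minimum of $v$ on that line is $v_*$.

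Consider a vertical step with $x_i\in I$. It has $\Delta_i=\delta_i$, and it stops short of the interval of minimizers because $\delta_{i+1}>0$. Hence

(∗) $\ell_i=\alpha\delta_i^\gamma$, and $u_{i+1}$ lies strictly between $u_i$ and a point of $J$.

The symmetric statement holds for horizontal steps with $u_i\in J$.

Suppose first that some iterate is in $I\times J$. By (∗), the rest of the path stays in $S=\{z\in I\times J\mid v(z)>v_*\}$. A point of $S$ lies either above or below the minimizers on its vertical line. Both parts of $S$ are relatively closed, because $\Omega$ is compact and meets each of these intervals of minimizers. The path is connected, so it remains in one part, and $\{u_i\}$ is eventually monotone. The same holds for $\{x_i\}$, and the sequence converges.

Suppose now that no iterate is in $I\times J$ and that the sequence does not converge. By symmetry, assume that $I$ has length $|I|>0$, and let $I'$ be its middle third. There are arbitrarily large $k<l$ such that $x_k,\dots,x_l$ lie in $I'$ and $|x_l-x_k|\ge|I|/4$. By (∗), the vertical steps between $k$ and $l$ approach $J$ from one side. Their total length is at most $\operatorname{dist}(u_k,J)$.

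Consider a horizontal step between $k$ and $l$, with minimizer $(x',u_i)$. If $x'\in I$, then $\Delta_i\le\delta_i$. Otherwise, let $\xi$ be the endpoint of $I$ between $x_i$ and $x'$. Since $v(\xi,u_i)\ge v_*$, convexity gives
$$\Delta_i\le\frac{|x'-x_i|}{|\xi-x_i|}\,\big(v(z_i)-v(\xi,u_i)\big)\le C\delta_i,\qquad C=\frac{3d_T}{|I|}.$$
In both cases $\ell_i\le C^\gamma\alpha\delta_i^\gamma$. By (∗), this is at most $C^\gamma$ times the length of any earlier vertical step between $k$ and $l$. Fewer than $r$ horizontal steps occur in succession, so
$$|I|/4\le r\sup_{i\ge k}\ell_i+rC^\gamma\operatorname{dist}(u_k,J).$$
The right side tends to $0$ as $k\to\infty$, a contradiction. Lemma 1 places the limit in $D(P)$. □

## III. FINITE LENGTH BELOW THE THRESHOLD

In this section Hypotheses 1 and 3 hold and the rule is $M_\gamma$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration. Since $\mu_i\ge\ell_i/d_T$ and $\ell_i\le\alpha\Delta_i^\gamma$, Eq. (1) yields
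$$v(z_i)-v(z_{i+1})\ge c\,\ell_i^{1+1/\gamma}. \tag{3}$$

Let
$$Q_j(z)=\max\{-s\,\partial_jv(z)-Ls^2/2\mid z+se_j\in T\},$$
and let $s_j$ be the maximizer. Strong concavity in $s$ and the Lipschitz bound on the gradient give
$$Ls_j^2/2\le Q_j(z)\le\min\{g_j(z),\ (\partial_jv(z))^2/2L\}. \tag{4}$$
The next lemma is a standard reformulation of the Łojasiewicz inequality; compare [7].

**Lemma 2:** For every large $k$, some index $j$ satisfies $Q_j(z_k)\ge c\,\delta_k^{2\theta}$.

**Proof:** By compactness, $v(z)-v_*\le C\omega(z)^{1/\theta}$ on a neighborhood of $\Omega$ in $T$. Let $z=z_k$, $Q=\sum_jQ_j(z)$, $s=\sum_js_je_j$ and $z^+=z+s$. By Eq. (4) and Lemma 1, $\|s\|^2\le2Q/L\to0$, so $z^+$ lies in that neighborhood for large $k$.

The vector $-\nabla v(z)-Ls$ is in $N_T(z^+)$, whence $\omega(z^+)\le2L\|s\|$. Also,
$$v(z)-v(z^+)\le-\langle\nabla v(z),s\rangle+L\|s\|^2/2=Q+L\|s\|^2\le3Q.$$
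Thus $\delta_k\le3Q+CQ^{1/(2\theta)}$. The claim follows because $2\theta\ge1$. □

**Lemma 3:** Let $\kappa=\max\{2,1+2\gamma\}$ if $v$ is convex, and $\kappa=\max\{2,1+2\gamma,1+1/\gamma\}$ otherwise. For all large $k$,
$$\delta_k-\delta_{k+r}\ge c\,\delta_k^{\theta\kappa}.$$

**Proof:** Take $j$ from Lemma 2, and let $\beta=Q_j(z_k)^{1/2}$, so that $c\,\delta_k^\theta\le\beta\le1$. It suffices to find a step with index in $[k,k+r)$ that lowers $v$ by at least $c\beta^\kappa$. Let $l$ be the first index in this range with $m(l)=j$, and let $H=|\partial_jv(z_l)-\partial_jv(z_k)|$.

Suppose that $H\le\beta\sqrt{L/8}$. The points $z_k$ and $z_l$ have the same $j$-th coordinate, so the maximizer $s_j$ for $z_k$ is feasible at $z_l$. By Eq. (4),
$$Q_j(z_l)\ge\beta^2-H|s_j|\ge\beta^2/2,$$
and hence $\Delta_l\ge\beta^2/2$ and $|\partial_jv(z_l)|\ge\beta\sqrt L$. If $\mu_l=1$, step $l$ lowers $v$ by at least $\beta^2/2$. Otherwise its length is at least
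$$s'=\min\{\alpha(\beta^2/2)^\gamma,\ \beta/\sqrt L\}.$$
As $v$ is nonincreasing along the step, the decrease is at least
$$\beta\sqrt L\,s'-Ls'^2/2\ge\beta\sqrt L\,s'/2\ge c\,\beta^{\max\{2,1+2\gamma\}}.$$

Suppose instead that $H>\beta\sqrt{L/8}$. For some $i$ in $[k,l)$, the vector $p=\nabla v(z_i)-\nabla v(z_{i+1})$ satisfies $c\beta\le\|p\|\le L\ell_i$. By Eq. (3), step $i$ lowers $v$ by at least $c\,\beta^{1+1/\gamma}$.

If $v$ is convex, the usual cocoercivity argument improves this. The function $f=v-\langle\nabla v(z_{i+1}),\cdot\rangle$ is minimized over $U$ at $z_{i+1}$, and $z_i-p/L$ is in $U$ for large $k$. Therefore $f(z_{i+1})\le f(z_i-p/L)\le f(z_i)-\|p\|^2/2L$, that is,
$$v(z_i)-v(z_{i+1})\ge\langle\nabla v(z_{i+1}),z_i-z_{i+1}\rangle+\|p\|^2/2L.$$
The inner product is nonnegative, since $v$ is nonincreasing along the step. The decrease is thus at least $c\beta^2$. □

**Theorem 2:** Let Hypotheses 1 and 3 hold, and let the rule be $M_\gamma$. Suppose that $\theta<\theta_s(\gamma)$, or that $v$ is convex and $\theta<\theta_c(\gamma)$. Then $\sum\ell_i<\infty$, and $\{z_i\}$ converges to a point of $D(P)$.

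**Proof:** In either case, $\nu=\theta\kappa/(1+\gamma)$ is less than $1$. Put $F=\delta_k-\delta_{k+r}$. For large $k$, Eq. (3) and Lemma 3 give
$$\sum_{i=k}^{k+r-1}\ell_i\le CF\cdot F^{-1/(1+\gamma)}\le CF\delta_k^{-\nu}\le C\int_{\delta_{k+r}}^{\delta_k}t^{-\nu}\,dt.$$
Summing over consecutive groups of $r$ iterations proves that the length is finite. Lemma 1 places the limit in $D(P)$. □

## IV. THE LIMITS OF AVERAGING

Fix any rule satisfying Hypothesis 2 and any $\theta$ in $[1/2,1)$. Let
$$\rho(t)=M(t,2),\qquad q=1/(1-\theta)\ge2.$$
Both counterexamples contain the term
$$\Phi(u,w)=\epsilon|u|^qh(w,\ln|u|),\qquad h(w,\tau)=K+(w-\sin\tau)^2,\qquad\Phi(0,w)=0.$$
As $u$ tends to $0$, the best value of $w$ oscillates. If $u$ is slowed down enough, $w$ has time to follow.

For $u>0$,
$$\Phi_u=\epsilon u^{q-1}(qh+h_\tau),\qquad\Phi_{uu}=\epsilon u^{q-2}\big(q(q-1)h+(2q-1)h_\tau+h_{\tau\tau}\big),$$
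$$\Phi_{uw}=\epsilon u^{q-1}(qh_w+h_{w\tau}),\qquad\Phi_{ww}=2\epsilon u^q.$$
On $|w|<2$, the function $h-K$ and its derivatives have bounds independent of $K$. We may therefore fix $K$, depending only on $q$, so that the Hessian is positive definite for $u\ne0$ and
$$G(u)/4\le\Phi_u(u,w)\le G(u)\quad(u\ge0),\qquad\text{where } G(u)=2qK\epsilon\,u_+^{q-1}.$$
The gradient is continuous across $u=0$, and the Hessian is bounded for bounded $u\neq0$. Hence, on the strip $|w|<2$, the function $\Phi$ is convex, is strictly convex in $u$, and has a gradient that is Lipschitz on bounded sets.

Let $R=5000$, and take $\epsilon>0$ so small that $G(R)\le1$. Then $G(1)\le1/2$, and $G(R\sigma)\le\sigma$ for $0<\sigma\le1$. To a scale $\sigma$ we always associate the number
$$t=\epsilon\sigma^q/16.$$
Note that $\sigma$ is a constant multiple of $t^{1-\theta}$, and $\sigma^{q-1}$ is a constant multiple of $t^\theta$.

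**Lemma 4:** Let Hypothesis 1 hold for a cost whose variables include $x$, $u$ and $w\in[-1,1]$, and suppose that $v-\Phi(u,w)$ does not depend on $w$. Consider a generated sequence in which $\{x_i\}$ is positive, is nonincreasing, and tends to $0$. Suppose that, for some constant $C$ and for arbitrarily small $\sigma$,
$$x_{i+1}\le R\sigma\quad\Longrightarrow\quad|x_{i+1}-u_{i+1}|\le\sigma\ \text{ and }\ x_i-x_{i+1}\le C\sigma\rho(t). \tag{5}$$
Then $\{w_i\}$ does not converge.

**Proof:** Assume that $w_i\to w_*\le0$; a positive limit is treated by reversing the signs below. Take a small $\sigma$ satisfying Eq. (5). Since $e^{2\pi/3}>8$ and $8e^{2\pi}<R$, there is a $\sigma'$ in $[\sigma,R\sigma/8]$ such that $\sin\ln u\ge1/2$ on $[\sigma',8\sigma']$.

The indices with $x_i\in[2\sigma',7\sigma']$ are consecutive, and they tend to infinity as $\sigma\to0$. By Eq. (5), there are at least $5/(C\rho(t))-1$ of them. Since $\rho(t)\to0$, at least $1/(rC\rho(t))$ of them are $w$-steps when $\sigma$ is small.

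At each of these steps, $u_i\in[\sigma',8\sigma']$ and $w_i\le1/4$. The minimizer $\sin\ln u_i$ thus exceeds $w_i$ by some $d$ in $[1/4,2]$, and $\Delta_i=\epsilon u_i^qd^2\ge t$. So $w$ increases by $dM(\Delta_i,d)\ge\rho(t)/4$. The total increase is at least $1/(4rC)$, which contradicts convergence. □

The first way to slow $u$ down is a narrow valley, along which coordinate searches are known to advance at a speed proportional to the slope [11].

**Lemma 5:** Let
$$v(x,u,w)=(x-u)_+^2+\Phi(u,w),\qquad T=[-2,2]\times[-1,1]^2.$$
This cost is convex and satisfies Hypothesis 3. Fix any order satisfying Hypothesis 1(iii). If all generated sequences converge, then for some $B>0$, as $t\to0$,
$$\rho(t)=o(t^{2\theta-1}), \tag{6}$$
$$t^{1-\theta}\rho(t)=o\big(\rho(Bt^{2\theta})\big). \tag{7}$$

**Proof:** Here $D(P)=\{z\in T\mid u=0,\ x\le0\}$, and $v$ vanishes on this set. The distance from $z$ to it is at most $2|u|+(x-u)_+\le Cv(z)^{1/q}$. Convexity gives $v(z)\le\omega(z)\operatorname{dist}(z,D(P))$, and Hypothesis 3 follows.

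Start at $(1/2,1/2,0)$. At an $x$-step with $x>u$, both $u$ and $x-2$ are minimizing values of $x$. Choose the one that gives the shorter step, preferring $u$ in a tie. The step then has length at most
$$\min\{x-u,\ 2\rho((x-u)^2)\}. \tag{8}$$

We claim that $0<u\le x\le u+G(u)$ throughout. By Eq. (8), an $x$-step preserves these inequalities and does not increase $x$. At a $u$-step, $\partial_uv$ is negative at $u=0$ and positive at $u=x$. The minimizer $u^*$ thus lies in $(0,x)$, and $2(x-u^*)=\Phi_u(u^*,w)\le G(u^*)$. So $u^*$ satisfies the inequalities, as does every value between $u$ and $u^*$. This proves the claim.

Consequently, if $x_{i+1}\le R\sigma$ with $\sigma\le1$, then $|x_{i+1}-u_{i+1}|\le G(R\sigma)\le\sigma$ and
$$x_i-x_{i+1}\le b(\sigma):=\min\{G(R\sigma),\ 2\rho(G(R\sigma)^2)\}.$$
If the sequence converges, its limit is in $D(P)$, so $x_i\to0$. Lemma 4 then forces $\sigma\rho(t)/b(\sigma)\to0$ as $\sigma\to0$. The two terms of the minimum yield Eqs. (6) and (7). □

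The second way is a small-scale form of Powell's jamming. A variable $a$ moves at almost no cost and cancels whichever partial derivative is about to be examined. We find the required trajectory by a shooting argument of Ważewski's type [14].

**Lemma 6:** Let
$$v(x,u,w,a)=a(x-u)+\Phi(u,w),\qquad T=[-2,2]\times[0,1]\times[-1,1]^2.$$
Let the order repeat the pattern $a,x,w,x,a,u$, which is Aitken's double sweep over $u,a,x,w$. Hypotheses 1 and 3 hold. If, for every small $\epsilon$, all generated sequences converge, then
$$\rho(t)=o(t^\theta). \tag{9}$$

**Proof:** *The hypotheses.* Only Hypothesis 3(ii) needs checking. Considering the three possible signs of $a$ shows that $D(P)$ consists of the point $(-2,1,0,1)$ and the two segments $\{(2,0,w,-1)\}$ and $\{(0,0,w,0)\}$.

At a solution with $a=\pm1$, the partial derivatives in $x$, $u$ and $a$ are nonzero. Nearby, $\omega$ is therefore bounded away from $0$ unless these three variables are all at their bounds. In that case $v-v(\bar z)$ is either $0$, or $\epsilon w^2$ with $\omega=2\epsilon|w|$. The inequality follows.

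Near a solution with $a=0$, we have $|a|\le\omega$ and $|x-u|\le\omega$, and also $|\Phi_u-a|\le\omega$ if $u>0$. Hence $G(u)\le8\omega$, and $v\le\omega^2+Cu^q\le C\omega^{1/\theta}$.

*Choice of the trajectory.* At each point of $T$ and for each $j$, either $A_j(z)$ is a single point or $g_j(z)=0$. In the first case the minimizer varies continuously at $z$. In the second, Eq. (2) shows that the step tends to $0$ near $z$. Thus each $z_i$ is a continuous function of $z_1$. Consider the disjoint, relatively open sets
$$V_-=\{a<0,\ x>u\},\qquad V_+=\{a>G(x),\ x<u\}.$$
No sequence can leave either set:

- In $V_-$, the variables $a$ and $u$ can only decrease, and $x$ can only increase.
- In $V_+$, the variable $a$ can only increase, and $x$ can only decrease. The minimizing value of $u$ exceeds $x$, because $\Phi_u-a\le G(x)-a<0$ for $0\le u\le x$.

Start at $(x_1,1/2,0,0)$. The first step enters $V_+$ if $x_1=0$, and it enters $V_-$ if $x_1=1$. The values of $x_1$ that eventually lead into $V_+$ and into $V_-$ form disjoint, relatively open subsets of $[0,1]$. By connectedness, some $x_1$ in $(0,1)$ generates a sequence that avoids both sets. We fix this sequence.

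*Estimates along the trajectory.* We show by induction that $0\le a\le G(u)$.

- An $a$-step with $x>u$ decreases $a$. It ends with $a\ge0$, since $V_-$ is avoided.
- An $a$-step with $x<u$ increases $a$. It ends with $a\le G(x)\le G(u)$, since $V_+$ is avoided.
- If a $u$-step decreases $u$, its minimizer satisfies $u^*<1$. Hence $a\le\Phi_u(u^*,w)\le G(u^*)$, and the new value of $u$ is at least $u^*$.

The other steps clearly preserve the bounds. It follows that $\{x_i\}$ is nonincreasing, and that every $a$-step has length at most $G(\min\{x,u\})$.

On the other hand, an $a$-step with $x\ne u$ aims at $\pm1$. Since $0\le a\le1/2$, its distance $d$ to the minimizer is in $[1/2,3/2]$, and $\Delta=|x-u|d$. Its length is thus at least $\frac12\rho(|x-u|/2)$. Therefore
$$\rho(|x-u|/2)\le2G(\min\{x,u\})\quad\text{at every $a$-step.} \tag{10}$$

Between consecutive $a$-steps, at most one of $x$ and $u$ changes. If $\min\{x,u\}\le0$ at an $a$-step, Eq. (10) forces $x=u\le0$. This is impossible if both were positive at the preceding $a$-step. By induction and the monotonicity of $\{x_i\}$, every $x_i$ is positive. If the sequence converges, its limit is a solution with $0\le a\le1/2$, and so $x_i\to0$.

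*Conclusion.* Suppose that Eq. (9) fails, so that $\rho(t)\ge\lambda t^\theta$ for some $\lambda>0$ and arbitrarily small $t$. Since $\theta<1$, we can choose $\epsilon$ so small that
$$\lambda(\epsilon/16)^\theta>4qK\epsilon(2R)^{q-1}.$$
At the corresponding scales $\sigma$, we have $\rho(t)>2G(2R\sigma)$ and $2t\le\sigma$. By Eq. (10), $|x-u|<2t$ at every $a$-step with $\min\{x,u\}\le2R\sigma$.

Let $x_{i+1}\le R\sigma$, and let $k,k'$ be the indices of the consecutive $a$-steps with $k\le i<k'$. Since $x_{k'}\le R\sigma$, we get $|x_{k'}-u_{k'}|<2t$, and both variables are at most $2R\sigma$ at $k'$. One of them has the same value at $k$, so $|x_k-u_k|<2t$ too.

Between $k$ and $k'$, either $u$ is constant and $x$ is monotone, or $x$ is constant and $u$ moves at most once. In both cases,
$$|x_{i+1}-u_{i+1}|<2t\le\sigma,\qquad x_i-x_{i+1}<4t\le4t^{1-\theta}\rho(t)/\lambda.$$
This is Eq. (5), and Lemma 4 shows that the sequence does not converge. □

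**Theorem 3:** Let $M$ satisfy Hypothesis 2, and let $\theta\in[1/2,1)$.

(i) If $M$ is safe at $\theta$ for convex costs, then $\theta<3/4$. If moreover $M=M_\gamma$, then $\theta<\theta_c(\gamma)$.

(ii) If $M$ is safe at $\theta$, then $\theta<1/\sqrt2$. If moreover $M=M_\gamma$, then $\theta<\theta_s(\gamma)$.

**Proof:** Eqs. (6) and (7) hold in both cases, and Eq. (9) holds in case (ii).

For a power rule, $\rho(t)=\alpha t^\gamma/2$ when $t$ is small. The three equations then read
$$\gamma>2\theta-1,\qquad1-\theta+\gamma>2\theta\gamma,\qquad\gamma>\theta,$$
which give the stated bounds.

For a general rule we may assume that $\theta>1/2$. We claim that Eq. (7), together with a bound $\rho(t)=O(t^\eta)$, implies
$$\eta(2\theta-1)<1-\theta. \tag{11}$$
Let $\psi(t)=\rho(t)/t^\eta$ and $t'=Bt^{2\theta}$. Then
$$\frac{\psi(t')}{\psi(t)}=B^{-\eta}\,\frac{\rho(t')}{t^{1-\theta}\rho(t)}\;t^{\,1-\theta-\eta(2\theta-1)}.$$
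If Eq. (11) fails, this ratio tends to infinity as $t\to0$. For all small $t$ we then have $t'<t/2$ and $\psi(t')\ge2\psi(t)>0$. Iterating contradicts the boundedness of $\psi$ near $0$, which proves the claim.

By Eq. (6) we may take $\eta=2\theta-1$, and Eq. (11) becomes $4\theta^2<3\theta$. In case (ii), Eq. (9) allows $\eta=\theta$, and Eq. (11) becomes $2\theta^2<1$. □

Since $\theta_s(1/\sqrt2)=1/\sqrt2$, $\theta_c(1/2)=3/4$ and $\theta_s(1)=\theta_c(1)=2/3$, Theorems 2 and 3 combine as follows.

**Corollary 1:** Let $\theta\in[1/2,1)$.

(i) Meyer's rule is safe at $\theta$ if and only if $\theta<2/3$. The same is true for convex costs.

(ii) Some rule satisfying Hypothesis 2 is safe at $\theta$ if and only if $\theta<1/\sqrt2$, and then $M_{1/\sqrt2}$ is.

(iii) Some rule satisfying Hypothesis 2 is safe at $\theta$ for convex costs if and only if $\theta<3/4$, and then $M_{1/2}$ is.

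## V. CONCLUSION

The countability assumption of [10] can be dropped for separately convex costs on a rectangle. It cannot be dropped in three variables, even if the cost is convex and the line minimizers encountered are unique. Indeed, under a power rule the construction in Lemma 5 always selects the minimizer $x=u$ and keeps $x\ge u$. The same sequence is therefore generated when $(x-u)_+^2$ is replaced by $(x-u)^2$. Taking $q=3$, we find that Meyer's scheme, started at $(1/2,1/2,0)$, fails to converge on the convex $C^2$ cost
$$(x-u)^2+\epsilon|u|^3\big(K+(w-\sin\ln|u|)^2\big),$$
for $K$ large and then $\epsilon$ small. This happens for every $\alpha$ and every order satisfying Hypothesis 1(iii).

The number $1/\sqrt2$ is where two obstructions meet. Strong damping slows progress along a valley more than it slows the other variables, which requires $\theta<(1+\gamma)/(1+2\gamma)$. Weak damping lets Powell's mechanism survive at small scales, which requires $\theta<\gamma$.

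Two questions remain open. Our example for the second obstruction uses a double sweep, so for the plain cyclic order we show only that the best threshold for separately convex costs lies in $[1/\sqrt2,3/4]$. Also, our counterexamples are not analytic, and we do not know whether the thresholds rise for analytic costs.
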